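# A data-rate barrier for Gaussian backward variational inference in hyperbolic state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for variational autoencoders with a backward factorization bound the excess risk by an approximation term plus a term which vanishes with the sample size. We show that larger networks may be unable to remove the first term. The hidden state follows a uniformly hyperbolic map of the torus with small Gaussian noise, and $\lambda$ is the smallest growth rate of unstable volumes. For invertible maps whose attractor has gaps at all scales in the stable directions, such as the solenoid, the excess risk per observation is bounded below, uniformly in the noise level, when the emission is log-Lipschitz and has a Rényi capacity smaller than $\lambda$. This holds for backward kernels which mix any fixed number of Gaussians with arbitrary measurable parameters. The bound is explicit for single Gaussians with smooth parameters. With weak observations, the evidence lower bound then prefers a model without dynamics to the true model at every sample size. For expanding maps and uniformly log-Lipschitz emissions, we compute the optimal evidence lower bound up to an error proportional to the noise level. With one Gaussian it is the Viterbi criterion, and the gap vanishes with the noise if and only if the number of components is at least the degree of the map.

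## 1 Introduction

Variational autoencoders (VAEs) are a standard way to learn nonlinear dynamics from noisy time series. A decoder describes the hidden Markov chain and its observations, an encoder approximates the smoothing distribution, and both are trained by maximizing the evidence lower bound (ELBO). The encoder may be factorized forward in time [11] or backward in time [3, 4, 5]. The second choice allows observations to be processed online. Both factorizations are exact when the kernels are unrestricted. In practice the kernels are Gaussian, with parameters computed by neural networks.

For the backward factorization, smoothing errors were bounded in [4], and the online objective was studied in [5]. Gassiat and Le Corff [7] proved an oracle inequality: the excess risk of the trained VAE is at most $(1+\gamma)\mathsf E_T$ plus a term which vanishes with the number of trajectories. Here $\mathsf E_T$ is the smallest excess risk available in the model. They control $\mathsf E_T$ by assuming that the variational kernels approximate the true backward kernels, and their main examples are Gaussian kernels built with networks. This leaves open whether sufficiently large networks make $\mathsf E_T/T$ small.

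Several obstructions to variational learning are known. Factorized approximations can bias parameter estimates [18, 19], and consistency is tied to the size of the variational gap in [6]. Encoders which ignore part of the observations have an additional gap [2], and non-invertible generators may require large encoders [15]. For chaotic systems, training difficulties have been traced to exploding gradients [13]. The obstruction studied here holds at the global optimum. It applies to encoders which have the correct Markov structure and depend on all observations in an arbitrary way.

We work on the torus, with a uniformly hyperbolic map perturbed by Gaussian noise of small size $\sigma$, and with $T\ge\sigma^{-2}$.

- We consider invertible maps with a *thin* attractor, that is, one with gaps at every scale in the stable directions. Smooth Gaussian backward kernels must spend almost $\lambda$ nats per step in the Kullback–Leibler term of the ELBO. Arbitrary mixtures of a fixed number of Gaussians must either do the same or leave a gap of order $T$, see Theorem 3.1.
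- We deduce that the excess risk is of order at least $T$ when the emission is log-Lipschitz and has a Rényi capacity below $\lambda$, see Theorem 3.2. With weaker observations, the true decoder never maximizes the ELBO in a model which also contains a decoder without dynamics, see Corollary 3.3.
- For expanding maps and uniformly log-Lipschitz emissions of any strength, we determine the optimal ELBO up to $O(\sigma T)$ for each number of mixture components, see Theorem 3.4.
- The barrier depends on the direction of time. For forward Gaussian kernels, and for backward kernels when the map is a volume-preserving diffeomorphism, the gap per step vanishes with $\sigma$ and the strength of the observations, see Proposition 3.5.

For non-invertible maps, the source of the gap is that a backward kernel has one mode per preimage. The entropy of this choice is Ruelle's folding entropy [17]. An invertible map offers no such choice near its attractor, and one might expect the Laplace approximation to become exact as $\sigma\to0$. It does not, because the attractor is still fractal at scale $\sigma$.

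Comparing $\lambda$ with a capacity is the principle of data-rate theorems in control [14], and our explicit bound has the form of Arimoto's strong converse exponent [1]. The proof rescales measures around a point, as in the theory of tangent measures [16]. It also uses a form of the principle, familiar in causal inference [8], that Gaussian conditionals in both directions are restrictive. Inconsistency of criteria which fit a single orbit of a positive-entropy system was studied in [12].

Section 2 describes the setting, Section 3 gives the results and examples, and Section 4 discusses their scope. Appendices A and B contain the remaining proofs, and Appendix C checks the assumptions.

## 2 State space model and variational estimation

Let $\mathsf X=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure $\mu$ and distance $|x-x'|$. A *Gaussian* on $\mathsf X$ is the image modulo $\mathbb Z^d$ of a nondegenerate Gaussian distribution on $\mathbb R^d$. The hidden chain satisfies
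$$X_{t+1}=f(X_t)+\sigma\xi_t ,$$
where $f:\mathsf X\to\mathsf X$ is measurable and the $\xi_t$ are independent standard Gaussian vectors. The initial density is $\zeta$ and the transition density is $m(x,x')$. For each $\sigma>0$, $m$ is bounded above and below, so the transition kernel is strongly mixing in the sense of [7].

Given the states, the observations are independent, and $Y_t$ has density $y\mapsto g^y(X_t)>0$ with respect to a measure $\nu$. The *decoder* is $(f,\sigma,\zeta,g)$. We write $P$ for the law of $X_{0:T}$ and $P^Y$ for that of $Y_{0:T}$. For a sequence $y=y_{0:T}$, $\ell_T^y$ is the loglikelihood and $\Phi^y$ the smoothing distribution.

A backward variational distribution has the form
$$Q(\mathrm dx_{0:T})=q_T(x_T)\prod_{t=0}^{T-1}q_t(x_{t+1},x_t)\,\mathrm dx_{0:T}.$$
Its ELBO has two expressions:
$$\mathrm{ELBO}^y(Q)=\ell^y_T-\mathrm{KL}(Q\|\Phi^y)=\mathbb E_Q\Big[\sum_{t=0}^T\log g^{y_t}(X_t)\Big]-\mathrm{KL}(Q\|P).\tag{1}$$
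We call $\mathrm{KL}(Q\|\Phi^y)$ the *gap*. We consider two families, in both of which $q_T$ is unrestricted.

- In $\mathcal Q_K$, each $q_t(x,\cdot)$ is a mixture of at most $K$ Gaussians. The weights, means and covariances are arbitrary measurable functions of $(t,x)$.
- In $\mathcal Q^{\rm sm}_B\subset\mathcal Q_1$, each $q_t(x,\cdot)$ is a *$B$-smooth* Gaussian kernel. This means that the mean $a_t:\mathsf X\to\mathsf X$ has a derivative which is bounded by $B$ and $B$-Lipschitz, and that the covariance satisfies $\Sigma_t(x)\preceq e^{B|x-x'|}\Sigma_t(x')$.

The first family contains networks of any size. The second contains fixed architectures with smooth activations and bounded weights which output a mean and log-variances.

An *encoder* is any measurable map $y\mapsto Q^y$ into one of these families. For a data distribution $P_{\mathcal D}$, the excess risk of [7] is
$$\mathsf R_T=\mathrm{KL}(P_{\mathcal D}\|P^Y)+\mathbb E_{P_{\mathcal D}}\mathrm{KL}(Q^Y\|\Phi^Y).$$
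It equals the divergence of $P_{\mathcal D}(\mathrm dy)Q^y(\mathrm dx)$ from the joint law defined by the decoder. The term $\mathsf E_T$ is the infimum of $\mathsf R_T$ over the decoders and encoders of the model.

## 3 Main results

### 3.1 Notations

Let $G(y)$ be the Lipschitz constant of $\log g^y$, and let $\kappa(y)=\sup\log g^y-\inf\log g^y$. For $\alpha>0$, the Rényi capacity of order $1+\alpha$ of the emission is
$$\mathsf C_\alpha=\inf_{\bar g}\ \sup_{x\in\mathsf X}\ \frac1\alpha\log\int g^y(x)^{1+\alpha}\,\bar g(y)^{-\alpha}\,\nu(\mathrm dy),$$
where $\bar g$ ranges over probability densities. The distance to a set $\Lambda$ is $d_\Lambda$. The constants $c,C$ may change from line to line and never depend on $\sigma$ or $T$.

We use the Donsker–Varadhan inequality $\mathbb E_q F\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^F$. We also write $\mathrm{KL}(q\|\mathsf M)=\int\log(\mathrm dq/\mathrm d\mathsf M)\,\mathrm dq$ for a finite measure $\mathsf M$ of total mass $|\mathsf M|$. Then $\mathrm{KL}(q\|\mathsf M)\ge-\log|\mathsf M|$ and, for every event $E$,
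$$\mathrm{KL}(q\|\mathsf M)\ge-q(E)\log\mathsf M(E)-q(E^c)\log|\mathsf M|-\mathrm{ent}(q(E)),\tag{2}$$
where $\mathrm{ent}\le\log2$ is the binary entropy.

### 3.2 Assumptions

Throughout, $B\ge1$ and $\zeta\le B$. The first three assumptions describe the invertible case, with constants $C_f\ge1$ and $\rho\in(0,1)$.

**H1.** There are a compact set $\Lambda=f(\Lambda)$ and an open set $U$ containing the closure of $f(\mathsf X)$. On $U$, the map $f$ is injective and $C^1$, with invertible derivative. For all $x\in U$, $k\ge0$ and measurable $A\subset\mathsf X$,
$$d_\Lambda(f^k(x))\le C_f\rho^kd_\Lambda(x),\qquad\mu(f^{-1}(A))\le C_f\,\mu(A).$$

**H2.** There is a continuous $Df$-invariant splitting $\mathbb R^d=E^u_x\oplus E^s_x$ over $\Lambda$, with $E^u_x\neq\{0\}$. The restrictions of $Df^{-k}$ to $E^u$ and of $Df^k$ to $E^s$ have norm at most $C_f\rho^k$.

Thus $\Lambda$ is a hyperbolic attractor. No smoothness is required outside its trapping region $U$. Let $\Pi_x$ be the projection on $E^u_x$ along $E^s_x$.

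**H3.** For all $x\in\Lambda$ and all $z,v\in\mathbb R^d$ of norm at most $1/C_f$,
$$|v|\le C_f\Big(|\Pi_xv|+\max_{|\tau|\le1}d_\Lambda(x+z+\tau v)\Big).$$

This is the thinness condition: a short segment in a stable direction leaves the attractor by a fixed fraction of its length. Appendix C verifies it for the solenoid, and for all $C^2$ attractors with empty interior and one stable dimension. The next assumption is an alternative to H1–H3.

**H4.** The map $f$ is $C^2$ on $\mathsf X$ and $|Df(x)v|\ge\rho^{-1}|v|$ for all $x,v$.

Under H4, every point has the same number $D\ge2$ of preimages, and we set $\Lambda=\mathsf X$ and $E^u=\mathbb R^d$. In both cases define
$$J_k=\min_{x\in\Lambda}\big|\det\big(Df^k(x)|_{E^u_x}\big)\big|,\qquad\lambda=\lim_{k\to\infty}k^{-1}\log J_k>0 .$$
The limit exists by superadditivity.

### 3.3 Lower bounds and consequences

**Theorem 3.1.** Let $\delta>0$ and $K\ge1$. There exist $\sigma_0,\epsilon>0$, depending only on $f,B,K,\delta$, such that the following holds for $\sigma\le\sigma_0$ and $T\ge\sigma^{-2}$.

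(i) Under H1–H3, every $Q\in\mathcal Q^{\rm sm}_B$ satisfies $\mathrm{KL}(Q\|P)\ge(\lambda-\delta)T$.

(ii) Under H1–H3, if $\sum_tG(y_t)\le BT$, every $Q\in\mathcal Q_K$ satisfies
$$\mathrm{KL}(Q\|P)\ge(\lambda-\delta)T\qquad\text{or}\qquad\mathrm{KL}(Q\|\Phi^y)\ge\epsilon T.$$

(iii) Under H4, every $Q\in\mathcal Q_K$ satisfies $\mathrm{KL}(Q\|P)\ge(\lambda-\log K-\delta)T$.

*Proof.* We prove (i) and (ii) together. We may assume that $\mathrm{KL}(Q\|P)\le\lambda T$ and, in case (ii), that the gap is less than $\epsilon T$. Write $e_t=|X_{t+1}-f(X_t)|/\sigma$. Lemma B.1 gives
$$\mathbb E_Q\Big[\sum_{t<T}e_t^2+\sigma^{-2}\sum_{t\le T}d_\Lambda(X_t)^2\Big]\le CT.\tag{3}$$

Fix $L\ge2$ and $M\ge1$, and let $N=\lfloor T/L\rfloor$. For $0\le k<N$, let $q^k$ be the conditional law under $Q$ of the block $X_{kL:(k+1)L-1}$ given $X_{(k+1)L}$. Define
$$\mathsf M_{x_L}(\mathrm dx_{0:L-1})=\prod_{i=0}^{L-1}m(x_i,x_{i+1})\,\mathrm dx_{0:L-1}.$$
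By H1, $\int m(x,x')\,\mathrm dx\le C_f$, so $|\mathsf M_{x_L}|\le C_f^L$. Expand $\mathrm{KL}(Q\|P)$ along the backward factorization. Since $\int q_T\log q_T\ge0$ and $\zeta\le B$,
$$\mathrm{KL}(Q\|P)\ge\sum_{k<N}\mathbb E_Q\,\mathrm{KL}\big(q^k\|\mathsf M_{X_{(k+1)L}}\big)-L\log C_f-\log B.\tag{4}$$

Let $\pi^k$ be the corresponding conditional law under $\Phi^y$. Its density with respect to $\mathsf M_{x_L}$ is proportional to $\phi_{kL}(x_0)\prod_{i=1}^{L-1}g^{y_{kL+i}}(x_i)$, where $\phi_t$ is the filtering density. By the chain rule, $\sum_k\mathbb E_Q\mathrm{KL}(q^k\|\pi^k)$ is at most the gap.

Call a block *good* if $q^k$ satisfies the hypotheses of Proposition A.1, with alternative (a) in case (i), and with alternative (b) and $\pi=\pi^k$ in case (ii). Let $p$ be the expected proportion of blocks which are not good. By (3) and Markov's inequality,
$$p\le C(1+B)/M+2\epsilon L/\epsilon_1,$$
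where $\epsilon_1$ comes from that proposition.

A good block contributes at least $\log J_{L-1}-C_0\log(KML)$ to (4), and every block contributes at least $-L\log C_f$. Since $|\log J_{L-1}|\le CL$,
$$\mathrm{KL}(Q\|P)\ge N\big\{\log J_{L-1}-C_0\log(KML)-CpL\big\}-L\log C_f-\log B .$$
Here $C$ and $C_0$ depend only on $f$. Choose $M$ large, then $L$ large, then $\epsilon$ small, and finally $\sigma_0$ small, which also makes $T$ large. The right-hand side is then at least $(\lambda-\delta)T$.

For (iii), apply Theorem 3.4 below, whose proof is independent of this one, with $g\equiv1$ and $\zeta\equiv1$. The ELBO is then $-\mathrm{KL}(Q\|P)$, and $W^K_T\le T\log K-\log J_T$. Restoring $\zeta$ costs at most $\log B$. ∎

**Theorem 3.2.** Let $\alpha,\delta>0$ and $K\ge1$. There exist $\sigma_0,c>0$, depending only on $f,B,K,\alpha,\delta$, such that the following holds for $\sigma\le\sigma_0$, $T\ge\sigma^{-2}$ and every data distribution $P_{\mathcal D}$.

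(i) Under H1–H3, every encoder with values in $\mathcal Q^{\rm sm}_B$ satisfies
$$\frac{\mathsf R_T}T\ge\frac{\alpha}{1+\alpha}(\lambda-\mathsf C_\alpha)-\delta .$$

(ii) Under H1–H3, if $\mathsf C_\alpha\le\lambda-\delta$ and $\mathbb E_{P_{\mathcal D}}\sum_tG(Y_t)\le BT$, every encoder with values in $\mathcal Q_K$ satisfies $\mathsf R_T\ge cT$.

(iii) Under H4, the bound in (i) holds for every encoder with values in $\mathcal Q_K$, with $\lambda-\log K$ in place of $\lambda$.

*Proof.* We may assume that $\mathsf R_T<\infty$ and $\mathsf C_\alpha\le\lambda$. Let $\mathbb E$ denote expectation under $P_{\mathcal D}(\mathrm dy)Q^y(\mathrm dx)$, and set $I=\sum_t\log\{g^{Y_t}(X_t)/\bar g(Y_t)\}$. Then
$$\mathbb E\,\mathrm{KL}(Q^Y\|P)+\mathrm{KL}\big(P_{\mathcal D}\|\bar g^{\otimes(T+1)}\big)=\mathsf R_T+\mathbb EI .$$
Apply the Donsker–Varadhan inequality to $\alpha I$, with the decoder as reference. Under the decoder, the terms of $I$ are independent given the states. Optimizing over $\bar g$ yields
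$$\mathbb E\,\mathrm{KL}(Q^Y\|P)\le(1+\alpha^{-1})\mathsf R_T+(T+1)\mathsf C_\alpha .\tag{5}$$
Parts (i) and (iii) follow from Theorem 3.1.

For (ii), apply Theorem 3.1(ii) with $\delta/8$ and $8\lambda B/\delta$ in place of $\delta$ and $B$. Write $r=\mathsf R_T/T$. By Markov's inequality, $\mathrm{KL}(Q^Y\|P)\ge(\lambda-\delta/8)T$ outside an event of probability at most $r/\epsilon+\delta/(8\lambda)$. The left-hand side of (5) is therefore at least $(\lambda-\delta/4-\lambda r/\epsilon)T$. For large $T$, the right-hand side is at most $\{(1+\alpha^{-1})r+\lambda-3\delta/4\}T$. Hence $r(1+\alpha^{-1}+\lambda/\epsilon)\ge\delta/2$. ∎

When the decoder generates the data, $\mathsf R_T$ is the expected gap. In the setting of (ii), the kernel approximation assumption H7 of [7] therefore fails for all tolerances below a positive constant. This constant depends neither on the size of the networks nor on $\sigma\le\sigma_0$.

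We now turn to the empirical criterion. Consider a second decoder with the same emission, whose states are independent with a fixed Gaussian law. Let its encoder be its prior, and write $\mathrm{ELBO}^y_\circ$ for its ELBO.

**Corollary 3.3.** In the setting of Theorem 3.1, let $\lambda_*$ equal $\lambda-\delta$, $\min(\epsilon,\lambda-\delta)$ or $\lambda-\log K-\delta$ in cases (i), (ii) and (iii) respectively. Let $y^1,\dots,y^n$ be any sequences, each satisfying $\sum_tG(y^i_t)\le BT$ in case (ii). Then, with the supremum over the corresponding family,
$$\frac1{nT}\sum_{i=1}^n\Big\{\sup_Q\mathrm{ELBO}^{y^i}(Q)-\mathrm{ELBO}_\circ^{y^i}\Big\}\le\bar\kappa-\lambda_*,\qquad\bar\kappa=\frac1{nT}\sum_{i,t}\kappa(y^i_t).$$

*Proof.* Both $\ell^y_T$ and the reconstruction term in (1) are at most $\sum_t\sup\log g^{y_t}$. By Theorem 3.1, one of the two expressions in (1) gives $\mathrm{ELBO}^y(Q)\le\sum_t\sup\log g^{y_t}-\lambda_*T$. Moreover, $\mathrm{ELBO}^y_\circ\ge\sum_t\inf\log g^{y_t}$. ∎

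If $\bar\kappa<\lambda_*$, a model containing both decoder–encoder pairs never selects the chaotic one, even when that decoder generated the data.

For expanding maps we can compute the optimum. For $K\ge1$ and $W:\mathsf X\to\mathbb R$, define
$$\mathcal T_KW(x')=\max_{S\subset f^{-1}(x'),\ 1\le|S|\le K}\ \log\sum_{x\in S}\frac{e^{W(x)}}{|\det Df(x)|}.$$
Set $W^K_0=\log\zeta+\log g^{y_0}$ and $W^K_{t+1}=\log g^{y_{t+1}}+\mathcal T_KW^K_t$.

**Theorem 3.4.** Assume H4, and assume that $\log\zeta$ and all $\log g^y$ are $B$-Lipschitz. There exist $\sigma_0,c,C>0$, depending only on $f$ and $B$, such that for $\sigma\le\sigma_0$, all $T,K\ge1$ and all $y$,
$$\Big|\sup_{Q\in\mathcal Q_K}\mathrm{ELBO}^y(Q)-\log\int e^{W^K_T}\mathrm d\mu\Big|\le C\sigma T,\qquad\Big|\ell^y_T-\log\int e^{W^D_T}\mathrm d\mu\Big|\le C\sigma T.$$
The smallest gap in $\mathcal Q_K$ is at least $cT$ if $K<D$, and at most $C\sigma T$ if $K\ge D$.

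*Proof.* The operator $\mathcal T_K$ is monotone and commutes with adding constants. Since inverse branches of $f$ contract distances by $\rho$,
$$\mathrm{Lip}(W^K_{t+1})\le B+\rho\,\mathrm{Lip}(W_t^K)+\rho\,\mathrm{Lip}(\log|\det Df|).$$
The functions $W^K_t$ are thus uniformly Lipschitz, and Proposition A.2 applies to them with uniform constants.

We use the value recursion for backward ELBOs, as in [3, 20]. Given $Q$, set $V_0=W^K_0$ and
$$V_{t+1}(x')=\log g^{y_{t+1}}(x')+\int q_t(x',x)\Big\{V_t(x)+\log\frac{m(x,x')}{q_t(x',x)}\Big\}\mathrm dx .$$
Then $\mathrm{ELBO}^y(Q)=\int q_T(V_T-\log q_T)\,\mathrm d\mu$. By Proposition A.2 and induction, $V_t\le W^K_t+C\sigma t$ for every $Q\in\mathcal Q_K$. The kernels constructed in that proposition achieve $V_t\ge W_t^K-C\sigma t$. Optimizing over $q_T$ proves the first inequality. The same induction for the logarithm of the unnormalized filter proves the second.

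For $K\ge D$ we have $W^K_t=W^D_t$. For $K<D$, the Lipschitz bound shows that each of the $D$ terms in $\mathcal T_DW^K_t$ is at least a fixed fraction of their sum. Hence $\mathcal T_KW^K_t\le\mathcal T_DW^K_t-2c$ for some $c>0$, and $W_T^K\le W^D_T-2cT$. It remains to take $C\sigma_0$ small compared with $c$. ∎

For $K=1$, the optimal ELBO is therefore, up to $O(\sigma T+1)$,
$$\max_{x\in\mathsf X}\Big\{\sum_{t=0}^T\log g^{y_t}(f^t(x))-\log|\det Df^T(x)|\Big\}.$$
This is the criterion of Viterbi training [9], which keeps only the best hidden path. To the same precision, the gap is minus the logarithm of the largest conditional probability of a path, given $y$ and $X_T$, in the noiseless model.

**Proposition 3.5.** (i) For every $f$ and $\sigma$, there is a forward factorization with Gaussian transition kernels whose gap is at most $\sum_t\kappa(y_t)$.

(ii) Let $f$ be a volume-preserving $C^2$ diffeomorphism of $\mathsf X$ and let $\zeta\equiv1$. For $B$ large and $\sigma$ small, some $Q\in\mathcal Q_B^{\rm sm}$ has gap at most $C\sigma T+\sum_t\kappa(y_t)$.

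*Proof.* By (1), the gap is at most $\mathrm{KL}(Q\|P)+\sum_t\kappa(y_t)$. For (i), take $Q=P$. For (ii), take $q_T\equiv1$ and the kernels of Proposition A.2 with $D=1$ and $W=0$. They are $B$-smooth, and $\mathrm{KL}(Q\|P)\le C\sigma T$. ∎

### 3.4 Applications

**The solenoid.** Let $0<a<1/2$. On $\{(u,v)\in(\mathbb R/\mathbb Z)\times\mathbb C:|v|<1/4\}$, viewed as a subset of the three-dimensional torus, set
$$f(u,v)=\big(2u,\ av+e^{2\pi\mathrm iu}/8\big).$$
This map is smooth and injective. Once extended as in Appendix C, it satisfies H1–H3 with $\lambda=\log2$. Under the emission conditions of Theorem 3.2(ii), no fixed number of Gaussian components closes the gap as $\sigma\to0$. For the non-invertible factor $u\mapsto2u$, two components suffice by Theorem 3.4.

**Gaussian emission densities.** Let $Y_t=h(X_t)+s\varepsilon_t$, with standard Gaussian $\varepsilon_t$ and Lipschitz $h$, and set $S=\|h\|_\infty^2/(2s^2)$. Taking for $\bar g$ the density of $\mathcal N(0,s^2I)$ gives $\mathsf C_\alpha\le(1+\alpha)S$. Moreover, $G(y)$ grows at most linearly in $|y|$. When the decoder generates the data, Theorem 3.2(ii) thus applies as soon as $S<\lambda$. In case (i), and in case (iii) with $K=1$, the choice $1+\alpha=\sqrt{\lambda/S}$ gives
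$$\mathsf R_T\ge\big\{(\sqrt\lambda-\sqrt S)^2-\delta\big\}\,T.\tag{6}$$

By convexity of the divergence, the decoder which outputs only the noise $s\varepsilon_t$ has excess risk at most $S(T+1)$. If $S<\lambda/4$ and $\sigma$ is small, it is strictly better than the true decoder with any encoder covered by (6). The same convexity argument shows that the true decoder with the forward encoder $Q=P$ has excess risk at most $2S(T+1)$. As $S\to0$, this forward bound per step tends to zero, while (6) tends to $\lambda-\delta$.

**Linear expanding maps.** Take $f(x)=Dx$ on the circle, $\zeta\equiv1$ and uninformative observations. For $K\le D$, Theorem 3.4 gives an optimal gap per step of $\log(D/K)+O(\sigma)$. The constant in Theorem 3.1(iii) is therefore sharp.

## 4 Discussion

For the models above, the approximation term in the oracle inequality of [7] has a dynamical origin. The chain discards information as it runs forward, and a backward encoder has to generate that information again. Gaussian kernels cannot do so accurately, and the ELBO charges the difference to the decoder. Increasing the sample size or the size of the networks does not remove this penalty.

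The results have three limits. The constant in Theorem 3.2(ii) comes from a compactness argument and is not explicit. The bounds concern decoders with the stated dynamics, and a different latent representation of the same data may have a smaller excess risk. Finally, Proposition 3.5 bounds the gap of forward encoders but does not prove that they give consistent estimators.

Two cases remain open. One is that of non-uniformly hyperbolic systems, including the usual numerical benchmarks. The other is that of Anosov diffeomorphisms with no invariant smooth volume, which lie between Theorem 3.1 and Proposition 3.5.

## A Additional proofs

**Proposition A.1.** Assume H1–H3. There is $C_0$, depending only on $f$, such that for all $L\ge2$ and $M,K,B\ge1$ there exist $\sigma_1,\epsilon_1>0$ with the following property. Let $\sigma\le\sigma_1$, fix $X_L=x_L$, and let $q$ be a law for $X_{0:L-1}$ such that
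$$\mathbb E_q\Big[\sum_{i<L}e_i^2+\sigma^{-2}\sum_{i\le L}d_\Lambda(X_i)^2\Big]\le ML.\tag{7}$$
Suppose that one of the following holds.

(a) The law $q$ is generated backward from $x_L$ by $B$-smooth Gaussian kernels.

(b) The law of $X_{L-1}$ is a mixture of at most $K$ Gaussians, and $\mathrm{KL}(q\|\pi)\le\epsilon_1$ for some probability $\pi\propto\prod_{i<L}\gamma_i(x_i)\,\mathsf M_{x_L}$. Here $\gamma_0\ge0$ is arbitrary and $\log\gamma_i$ is $ML$-Lipschitz for $i\ge1$.

Then $\mathrm{KL}(q\|\mathsf M_{x_L})\ge\log J_{L-1}-C_0\log(KML)$.

*Proof.* Fix $L,M,K,B$, and consider any sequence of instances with $\sigma\to0$ and, in case (b), $\mathrm{KL}(q\|\pi)\to0$. It suffices to prove the bound along a subsequence, with $C_0$ depending only on $f$. We omit the index of the sequence. In this proof $C$ depends only on $f$, and limiting Gaussian laws may be degenerate.

*Step 1: rescaling.* Let $x_L^*\in\Lambda$ be nearest to $x_L$, and let $x^*_{0:L}$ be the orbit in $\Lambda$ ending at $x_L^*$. Set $Z_i=(X_i-x_i^*)/\sigma$, using the shortest representative in $\mathbb R^d$.

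By H1, $f$ is bi-Lipschitz on a compact neighbourhood of $\Lambda$. By (7), all $X_i$ lie in that neighbourhood with probability tending to one, and then $|Z_i|\le C(|Z_{i+1}|+e_i)$. Since $|Z_L|^2\le ML$, the vector $Z$ is tight.

Pass to a subsequence along which $Z$ converges in law and the points $x_i^*$ converge. Let $A_i=\lim Df(x^*_i)$ and $z_L=\lim Z_L$, and denote the limit in law by $\bar Z$. With $\varphi$ the standard Gaussian density, the rescaled density of $\mathsf M_{x_L}$ converges locally uniformly to
$$w(z_{0:L-1})=\prod_{i=0}^{L-1}\varphi(z_{i+1}-A_iz_i).$$

*Step 2: $\bar Z_0$ is a mixture of at most $K$ Gaussians.* In case (a), we argue by descending induction on $i$. By tightness, there is a bounded sequence of values of $Z_{i+1}$ given which $Z_i$ lies in a fixed ball with probability at least $1/2$. Lemma B.2 and $B$-smoothness then show that $(a_i(x^*_{i+1})-x_i^*)/\sigma$ and $\Sigma_i(x_{i+1}^*)/\sigma^2$ are bounded. Along a subsequence these quantities and $Da_i(x^*_{i+1})$ converge. The rescaled kernel then converges, locally uniformly in its starting point, to a Gaussian kernel with affine mean and constant covariance. Thus $\bar Z_i$ is Gaussian whenever $\bar Z_{i+1}$ is.

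In case (b), we may assume that the mixture weights of $X_{L-1}$ converge. Each component with a positive limiting weight is tight after rescaling. By Lemma B.2 it converges to a Gaussian along a subsequence. Hence $\bar Z_{L-1}$ has law $\sum_jp_j\mathcal N(b_j,\Gamma_j)$, with at most $K$ terms and all $p_j>0$.

By Pinsker's inequality, $Z$ has the same limit under $\pi$ as under $q$. On each compact set, its density under $\pi$ is $\tilde\gamma(z_0)w(z)(1+o(1))$, where the $o(1)$ is uniform and $\tilde\gamma$ depends on the index. Integrate against $\psi_0(z_0)\psi_1(z_{1:L-1})/w(z)$, with $\psi_0,\psi_1$ continuous, nonnegative and compactly supported. The limit depends on $\psi_1$ only through its Lebesgue integral. The law of $\bar Z$ therefore has the form $\eta(\mathrm dz_0)\,w(z)\,\mathrm dz_{1:L-1}$.

Given $\bar Z_0$, the other coordinates thus form a bridge of the linear chain $z_{i+1}=A_iz_i+\xi_i$. Let $\Gamma\succeq I$ be the covariance of $z_{L-1}$ given $z_0$ in that chain, and set $\Gamma'=(\Gamma^{-1}+A_{L-1}^\top A_{L-1})^{-1}$. Gaussian conditioning gives
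$$\bar Z_{L-1}=\Gamma'\big(\Gamma^{-1}A_{L-2}\cdots A_0\,\bar Z_0+A_{L-1}^\top z_L\big)+\xi',$$
where $\xi'\sim\mathcal N(0,\Gamma')$ is independent of $\bar Z_0$. The first term is an invertible affine image of $\bar Z_0$. Its characteristic function is
$$u\longmapsto\sum_jp_j\exp\big\{\mathrm i\langle b_j,u\rangle-\tfrac12u^\top(\Gamma_j-\Gamma')u\big\}.$$

Suppose that $\min_ju^\top(\Gamma_j-\Gamma')u=-\beta<0$ for some $u$. At $ru$, as $r\to\infty$, this function equals $e^{\beta r^2/2}\{\sum p_je^{\mathrm ir\langle b_j,u\rangle}+o(1)\}$, where the sum runs over the minimizing indices. That trigonometric sum returns arbitrarily close to its positive value at $r=0$. The characteristic function would then be unbounded, which is impossible. So all $\Gamma_j-\Gamma'$ are positive semidefinite, and the claim follows.

*Step 3: the components are narrow.* Let $\Pi=\lim\Pi_{x_0^*}$. By Fatou's lemma and (7), $\sum_i\mathbb E|\bar Z_{i+1}-A_i\bar Z_i|^2\le ML$. Solving this recursion backward along $E^u$, where H2 gives geometric decay, yields
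$$\mathbb E|\Pi\bar Z_0|^2\le CML.$$

The functions $z\mapsto d_\Lambda(x_0^*+\sigma z)/\sigma$ are $1$-Lipschitz and vanish at $0$. Along a subsequence they converge locally uniformly to a function $\bar d$. By (7) and H3,
$$\mathbb E\,\bar d(\bar Z_0)^2\le ML,\qquad|v|\le C_f\Big(|\Pi v|+\max_{|\tau|\le1}\bar d(z+\tau v)\Big)\quad\text{for all }z,v\in\mathbb R^d.$$

Consider one Gaussian component of $\bar Z_0$, with expectation $\mathbb E_j$. Write it as $Z'+\varepsilon v$, where $v$ is its longest principal axis and $\varepsilon$ is a standard normal variable independent of $Z'$.

- If $|v|\le2C_f|\Pi v|$, then $|v|^2\le C\,\mathbb E_j|\Pi\bar Z_0|^2$.
- Otherwise, for every $z$, we have $\bar d(z+\tau v)\ge|v|/(4C_f)$ for all $\tau$ in a subinterval of $[-2,2]$ of length $1/(2C_f)$. Hence $|v|^2\le C\,\mathbb E_j\bar d(\bar Z_0)^2$.

Averaging over the components, the mean squared distance from $\bar Z_0$ to the mean of its component is at most $CML$. With probability at least $1-1/L$, $\bar Z_0$ therefore lies in a union of $K$ open balls of radius $R\ge1$, where $R^2=CML^2$.

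*Step 4: narrow sets have small mass.* Let $O\subset\mathbb R^{dL}$ be a bounded open set on which $z_0$ lies in these balls and which satisfies $\mathbb P(\bar Z\in O)\ge1-2/L$. Let $E=\{Z\in O\}$.

Integrating $w$ over $z_{1:L-1}$ gives a Gaussian density in $z_L$. Its covariance is at least $I+\Psi\Psi^\top$, where $\Psi=A_{L-1}\cdots A_1$. The quantity $\det(I+\Psi\Psi^\top)^{1/2}$ is at least the volume expansion of $\Psi$ on any subspace, hence at least $J_{L-1}$. Therefore $\int_Ow\le KR^d/J_{L-1}$.

Eventually $q(E^c)\le3/L$ and $\mathsf M_{x_L}(E)\le2KR^d/J_{L-1}$. By (2),
$$\mathrm{KL}(q\|\mathsf M_{x_L})\ge\log J_{L-1}-\tfrac3L|\log J_{L-1}|-\log(2KR^d)-3\log C_f-\log2 .$$
Since $|\log J_{L-1}|\le CL$, the proof is complete. ∎

**Proposition A.2.** Let $f$ be a $C^2$ local diffeomorphism of $\mathsf X$ with $D$ preimages per point. Let $W$ be Lipschitz, let $x'\in\mathsf X$, and set $\mathcal F(q)=\int q\{W+\log m(\cdot,x')-\log q\}\,\mathrm d\mu$. For $\sigma$ small,
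$$\Big|\log\int e^Wm(\cdot,x')\,\mathrm d\mu-\mathcal T_DW(x')\Big|\le C\sigma,\qquad\Big|\sup_q\mathcal F(q)-\mathcal T_KW(x')\Big|\le C\sigma,$$
where $q$ ranges over mixtures of at most $K$ Gaussians. The constant $C$ and the bound on $\sigma$ depend only on $f$ and on an upper bound for $\mathrm{Lip}(W)$.

*Proof.* Let $F=\{x_1,\dots,x_D\}=f^{-1}(x')$ and $A_i=Df(x_i)$. These points are separated uniformly in $x'$. A ball of fixed radius around $x'$ has disjoint preimages $U_1,\dots,U_D$, and each $U_i$ contains a ball of fixed radius $r_1$ around $x_i$. Changing variables on $U_i$ gives
$$\int_{U_i}e^Wm(\cdot,x')\,\mathrm d\mu=\frac{e^{W(x_i)}}{|\det A_i|}\,(1+O(\sigma)).\tag{8}$$
The relative contribution of the rest of $\mathsf X$ is $O(e^{-c/\sigma^2})$. This proves the first inequality.

*Upper bound on $\mathcal F$.* Let $b\propto e^Wm(\cdot,x')$, so that $\mathcal F(q)=\log\int e^Wm(\cdot,x')\,\mathrm d\mu-\mathrm{KL}(q\|b)$. We may assume that $\mathcal F(q)\ge\mathcal T_KW(x')$, and then $\mathrm{KL}(q\|b)\le C$.

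Under $b$, the density of $f(X)$ is at most a constant times that of $\mathcal N(x',\sigma^2I)$. Also $d_F(x)\le C|f(x)-x'|$, by lifting a shortest path. The Donsker–Varadhan inequality gives $\mathbb E_qd_F(X)^2\le C\sigma^2$.

For a component $q_j$ of $q$, set $u_j^2=\mathbb E_{q_j}d_F(X)^2$. If $u_j$ is small, Lemma B.2 with $r=2u_j$ and Chebyshev's inequality give an index $i(j)$ with $q_j(U_{i(j)}^c)\le Cu_j^2$. If $u_j$ is not small, this bound is trivial. The set $E=\bigcup_jU_{i(j)}$ is thus a union of at most $K$ cells with $q(E^c)\le C\sigma^2$. Since $b(E)\ge c$, (2) gives $\mathrm{KL}(q\|b)\ge-\log b(E)-C\sigma$. With (8), this yields $\mathcal F(q)\le\mathcal T_KW(x')+C\sigma$.

*Lower bound on $\mathcal F$.* Choose a maximizing set in $\mathcal T_KW(x')$, measurably in $x'$. Draw an index $I$ in it with probabilities $p_i\propto e^{W(x_i)}/|\det A_i|$. Let $q$ be the law of $X=x_I+\sigma A_I^{-1}\xi$, with $\xi$ standard Gaussian. Then
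$$|f(X)-x'|\le\sigma|\xi|+C\sigma^2|\xi|^2,\qquad|W(X)-W(x_I)|\le C\sigma|\xi|,$$
so that $\mathbb E\log m(X,x')\ge-\frac d2\log(2\pi e\sigma^2)-C\sigma$.

The pair $(I,\xi)$ is determined by $X$ and one discrete variable. This variable is constant when $|\sigma A_I^{-1}\xi|<r_1$, and otherwise records $I$ and the lattice point nearest to $\sigma A_I^{-1}\xi$. Its entropy is $O(e^{-c/\sigma^2})$. Therefore
$$-\int q\log q\ge\sum_ip_i\Big\{\tfrac d2\log(2\pi e\sigma^2)-\log|\det A_i|-\log p_i\Big\}-C\sigma .$$
Adding these estimates gives $\mathcal F(q)\ge\mathcal T_KW(x')-C\sigma$. ∎

## B Technical results

**Lemma B.1.** Assume H1. For every law $Q$ on $\mathsf X^{T+1}$,
$$\mathbb E_Q\Big[\sum_{t<T}e_t^2+\sigma^{-2}\sum_{t\le T}d_\Lambda(X_t)^2\Big]\le C\big\{\mathrm{KL}(Q\|P)+T+\sigma^{-2}\big\},$$
where $C$ depends only on $f$.

*Proof.* Under $P$ we have $e_t\le|\xi_t|$, so $\mathbb E_P\exp(\sum e_t^2/4)\le2^{dT/2}$. The Donsker–Varadhan inequality bounds the first sum.

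Choose $k$ with $C_f\rho^k\le1/2$. Choose $c>0$ such that the closed $c$-neighbourhood of $f(\mathsf X)$ lies in $U$. The map $f$ is Lipschitz on this neighbourhood. If $\sigma e_j<c$ for $t-1\le j<t+k$, comparing $X_{t+k}$ with $f^k(X_t)$ gives
$$d_\Lambda(X_{t+k})\le\tfrac12d_\Lambda(X_t)+C\sigma\sum_{j=t-1}^{t+k-1}e_j .$$
Otherwise the same inequality holds with a larger $C$, because $\mathsf X$ is bounded. Squaring and summing over $1\le t\le T-k$ gives $\sum_td_\Lambda(X_t)^2\le C+C\sigma^2\sum_te_t^2$. ∎

**Lemma B.2.** Let $F\subset\mathsf X$ be finite, and suppose that distinct points of its lift to $\mathbb R^d$ are at distance at least $\varrho$. Let $X$ be Gaussian on $\mathsf X$, with mean $a$ and largest covariance eigenvalue $s^2$. If $r\le\varrho/16$ and $\mathbb P(d_F(X)\le r)\ge1/2$, then $s\le16r$ and $d_F(a)\le33\sqrt d\,r$.

*Proof.* Lift $X$ to $\mathbb R^d$ and condition on its coordinates orthogonal to the longest principal axis. On the resulting line, the points within $r$ of the lift of $F$ form intervals of length at most $2r$, separated by gaps of length at least $\varrho/2$.

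The conditional density is unimodal and bounded by $1/s$. On every interval except at most two near the mode, it is bounded by its average over the adjacent gap on the side of the mode. Hence
$$\mathbb P(d_F(X)\le r)\le4r(s^{-1}+\varrho^{-1}),$$
which gives $s\le16r$. Finally, the event $\{|X-a|\le2\sqrt d\,s\}$ has probability at least $3/4$, so it meets $\{d_F(X)\le r\}$. ∎

## C Checking assumptions

**Proposition C.1.** Extend the solenoid map outside $U=\{|v|<1/4\}$ by $f(u,v)=(2u,\,av/4+e^{2\pi\mathrm iu}/8)$, with $v\in[-1/2,1/2)^2$. Then H1–H3 hold and $\lambda=\log2$.

*Proof.* The images of the fibres of $U$ over $u$ and $u+1/2$ are discs of radius $a/4$ whose centres are $1/4$ apart. So $f$ is injective on $U$. Also $f(\mathsf X)\subset\{|v|\le a/4+1/8\}$, and the image of $\mu$ under $f$ has a bounded density.

The slice of the attractor above $u=u_0$ is
$$\Lambda_u=\Big\{\tfrac18\sum_{k\ge1}a^{k-1}e^{2\pi\mathrm iu_k}\ :\ 2u_k=u_{k-1}\Big\}.$$
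It is Lipschitz in $u$ for the Hausdorff distance. The function $V(u,v)=\mathrm{dist}(v,\Lambda_u)$ is therefore Lipschitz and comparable to $d_\Lambda$ on $U$. Since $V\circ f\le aV$ on $U$, H1 follows.

The fibres form $E^s$. Moving $u$ in the series above traces curves of bounded slope, whose tangents form $E^u$. This gives H2 and $\lambda=\log2$.

For each $k\ge1$, $\Lambda_u$ is covered by discs of radius $a^k/\{8(1-a)\}$ at mutual distance at least $ca^k$, where $c>0$ because $a<1/2$. Enlarge each disc by $ca^k/3$. The enlarged discs are disjoint, so their union contains no segment longer than their diameter. Choosing $k$ according to the length, we find that every short segment of length $r$ in a fibre contains a point with $V\ge c'r$. A general segment differs from a segment in a fibre by at most its extent in $u$, which is bounded by the norm of its unstable projection. Since $V$ is Lipschitz, H3 follows. ∎

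**Proposition C.2.** Assume H1 and H2. If $f$ is $C^2$ on $U$, $\dim E^s=1$ and $\Lambda$ has empty interior, then H3 holds.

*Proof.* We use three standard facts on hyperbolic attractors [10]:

- local stable and unstable manifolds vary continuously in the $C^1$ topology, and nearby ones cross once and transversally;
- local unstable manifolds are contained in $\Lambda$;
- iterates of a $C^2$ map have bounded distortion on one-dimensional local stable manifolds.

Fix a small $r_1>0$. No stable arc lies in $\Lambda$, since the unstable manifolds through it would fill a set with nonempty interior. By compactness, every stable arc of length $r_1$ centred on $\Lambda$ contains a subarc of length $c_1>0$ which is disjoint from $\Lambda$.

Let $I$ be a stable arc of length $r\le r_1$ centred at $x\in\Lambda$. Take the smallest $k$ such that $f^k$ maps the stable arc of length $r_1$ centred at $f^{-k}(x)$ into $I$. By bounded distortion and injectivity, $I$ contains a subarc of length $c_2r$ which is disjoint from $\Lambda$. Its midpoint is at distance at least $c_3r$ from $\Lambda$. Indeed, the unstable manifold of a closer point of $\Lambda$ would cross the subarc.

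Now take $x,z,v$ as in H3, and let $\Delta=\max_{|\tau|\le1}d_\Lambda(x+z+\tau v)$. We may assume that $|\Pi_xv|\le|v|/4$. Let $x'\in\Lambda$ be nearest to $x+z$. The stable arc of length $|v|$ centred at $x'$ lies within $\Delta+C|\Pi_xv|+o(|v|)$ of the segment, uniformly as $|z|,|v|\to0$. Hence $c_3|v|\le2\Delta+C|\Pi_xv|+o(|v|)$, which is H3 after increasing $C_f$. ∎
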